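# Neural Network Discriminators Obey a Reverse McDiarmid Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the integral probability metric (IPM) between two $n$-point samples from a well-conditioned distribution on $\mathbb R^d$, computed with ReLU networks of unit path-norm, has mean $\Theta(\sqrt{d/n})$ and standard deviation $\Theta(1/\sqrt n)$ once $n\ge\mathrm{poly}(d)$. This holds at every fixed depth and for unbounded width. For two-layer networks, and for deeper ones of polynomial width, we deduce that the smallest detectable population IPM has order $1/\sqrt n$, a factor $\sqrt d$ below the sampling noise. We also construct two Gaussian mixtures with two-layer IPM at most $2^{-d^{1/8}}$ which the empirical IPM separates from few samples, but not from polynomially more. The main tool is a coupling that makes the linear part of an empirical process Gaussian and leaves the rest in place.

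## 1 Introduction

The discriminator of a Wasserstein GAN (Arjovsky et al., 2017) receives empirical measures $\mu_n,\nu_n$ and computes the IPM $d_{\mathcal F}(\mu_n,\nu_n)=\sup_{f\in\mathcal F}|\mu_nf-\nu_nf|$. Separation results for discriminators concern the population value $d_{\mathcal F}(\mu,\nu)$ instead. Domingo-Enrich (2021) constructs pairs whose two-layer IPM is exponentially small, and argues that two-layer discriminators then fail on samples because the noise $d_{\mathcal F}(\mu,\mu_n)$ swamps the signal. A footnote in Section 5 of that paper notes a gap: a signal may lie below the noise and still exceed its fluctuations. The footnote judges this case implausible and suggests excluding it by a reverse McDiarmid inequality. This leaves a question: *how small must the population IPM be before the empirical IPM stops discriminating?*

General power guarantees for IPM tests require a signal above the Rademacher complexity, which here is $\sqrt{d/n}$ (Kim and Schrab, 2023; see also Maillard and Saumard, 2026). For two-layer networks, Paik et al. (2023) and Park and Kim (2026) prove consistency and find the null limit in fixed dimension. For kernels, the difference between estimation error and test power is known (Ramdas et al., 2015; Yan and Zhang, 2022), and the analysis uses the quadratic form of the statistic.

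Lower bounds on fluctuations are available for Gaussian suprema (Chernozhukov et al., 2014; Ding et al., 2015; Giessing, 2023). If every coordinate has variance at least one, they give a standard deviation of order at least $1/(1+\text{mean})$, which is optimal in general. For our problem this would lose a factor $\sqrt d$. It would also need a variance floor, which network classes lack, and a Gaussian approximation at polynomial sample size. Our first result (Section 3) needs neither.

**Theorem 1 (Informal).** *Let $\mathcal F$ consist of the ReLU networks of a fixed depth and path-norm at most one. Let $\mu$ be well-conditioned and $n\ge\mathrm{poly}(d)$. The IPM between two independent samples from $\mu$ has mean $\Theta(\sqrt{d/n})$ and standard deviation $\Theta(1/\sqrt n)$. It falls in any given interval of length $\varepsilon/\sqrt n$ with probability $O(\varepsilon+1/d)$.*

Thus the scale $1/\sqrt n$ of McDiarmid-type upper bounds is exact. Our second result (Section 4) shows that this scale, and not the noise level, governs discrimination.

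**Theorem 2 (Informal).** *Consider two-layer networks, or deeper ones of polynomial width, well-conditioned $\mu,\nu$, and $n\ge\mathrm{poly}(d)$. If the population IPM at that depth is $\delta$, every threshold test on the empirical IPM has advantage $O(\sqrt n\,\delta+1/d)$. Conversely, for every such $\mu$ and $1\le t\le\sqrt d$, some $\nu$ with $\delta\le2t/\sqrt n$ is detected with advantage $1-O(1/t^2)$.*

The case described in the footnote therefore occurs around every well-conditioned distribution, but only within a factor $\sqrt d$ of the noise. Our third result (Section 5) shows that a polynomial lower bound on $n$ is necessary.

**Theorem 3 (Informal).** *There are well-conditioned $\mu_d,\nu_d$ with two-layer IPM at most $2^{-d^{1/8}}$ for which the empirical two-layer IPM has advantage $1-o(1)$ when $1\le n\le d^{1/8}$, and $o(1)$ when $\mathrm{poly}(d)\le n\le2^{d^{1/8}}$.*

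## 2 Framework

**Notation.** We write $|x|$ for the Euclidean norm, $\tilde x=(x,1)$, $\sigma(t)=t_+=\max(t,0)$, $Pf=\int f\,dP$, and $\pm\mathcal A=\mathcal A\cup(-\mathcal A)$. The $\xi_i$ are independent uniform signs.

**Networks.** Let $\mathcal F_1=\{x\mapsto\langle w,\tilde x\rangle:|w|\le1\}$, and for $L\ge2$ let
$$\Phi_L=\{\sigma\circ g:g\in\mathcal F_{L-1}\},\qquad\mathcal F_L=\operatorname{conv}(\pm\Phi_L).$$
Then $\mathcal F_L$ is the unit ball of the path-norm with bias at depth $L$. It contains $\Phi_2$ and the constant $1$. We obtain $\mathcal F_{L,m}$ by allowing at most $m$ terms in each convex combination. We also consider units with a free bias,
$$\mathcal F_\circ=\{\phi_{\theta,b}=\sigma(\langle\theta,\cdot\rangle+b):|\theta|=1,\ b\in\mathbb R\},$$
and the subclass $\mathcal F_\circ^B$ with $|b|\le B$. The two-layer and three-layer IPMs of Domingo-Enrich (2021) are $d_{\mathcal F_\circ}$ and $d_{\mathcal F_3}$. Note that $d_{\mathcal F_{2,1}}=d_{\mathcal F_2}\le d_{\mathcal F_\circ}$.

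A class $\mathcal F$ is *admissible* if $\Phi_2\subseteq\mathcal F\subseteq\mathcal F_L$, or if $\mathcal F=\mathcal F_\circ$, in which case $L=2$. Suprema may always be taken over countable dense subclasses.

**Advantage.** Let $T(\mu,\nu)=d_{\mathcal F}(\mu_n,\nu_n)$, where the two samples are independent even when $\nu=\mu$. The advantage of the best threshold test is
$$\mathrm{Adv}_n(\mu,\nu)=\sup_z\big|\mathbb P(T(\mu,\nu)>z)-\mathbb P(T(\mu,\mu)>z)\big|.$$

**Regular distributions.** For $K\ge1$, the law of $X$ is *$K$-regular* if
$$\operatorname{Var}\langle\theta,X\rangle\ge K^{-2}\quad\text{and}\quad\mathbb E\langle\theta,X\rangle^4\le K^4\qquad\text{whenever }|\theta|=1.$$
In particular $\mathbb E|X|^2\ge d/K^2$ and $\mathbb E|X|^4\le K^4d^2$. Constants $c,C>0$ depend only on $K$ and $L$ and may change between lines. We call $n$ *large* if $n\ge(2d)^C$ for a sufficiently large such $C$.

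**Standard inequalities.** For bounded $A\subset\mathbb R^N$ and 1-Lipschitz $\varphi$, the contraction principle states that
$$\mathbb E\sup_{t\in A}\sum_i\xi_i\varphi(t_i)\le\mathbb E\sup_{t\in A}\sum_i\xi_it_i.$$
If $\varphi(0)=0$, the comparison also holds for the $L^2$ norms of the suprema of absolute values, with a factor 2 (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof).

Let $M$ be a sum of independent centered vectors, or a compensated sum of jumps, in $\mathbb R^N$. If $N\le e^H$ and $H\ge1$, then
$$\mathbb E\|M_t\|_\infty^2\le CH\,\mathbb E\sum_{s\le t}\|M_s-M_{s-}\|_\infty^2.\tag{1}$$
This is the usual smoothness inequality (see Pinelis, 1994). It follows by applying $\Psi(x+y)\le\Psi(x)+\langle\nabla\Psi(x),y\rangle+(q-1)\Psi(y)$ at each jump, with $\Psi=\|\cdot\|_q^2$ and $q=H+1$.

## 3 A reverse McDiarmid inequality

### 3.1 Fluctuations for general function classes

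**The setting.** Let $W_1,\dots,W_n$ be i.i.d. with law $P$ on a Euclidean space, and put $\mathbb Gf=n^{-1/2}\sum_i(f(W_i)-Pf)$. Let $\mathcal A$ be a countable class of functions. Let $h$ take values in $\mathbb R^r$, with $Ph=0$ and $Phh^\top=I$. Define
$$\pi_f=P(fh),\qquad f^\perp=f-\langle\pi_f,h\rangle.$$
We assume that there is a function $U\ge1$, with $PU^4\le\Lambda^4$, such that:

- $|h|\le U$, and every $f\in\mathcal A$ satisfies $|f|\le U$ and $\operatorname{Var}_Pf\le v^2$;
- some subset of $\mathcal A$ of size at most $e^H$, where $H\ge1$, approximates every $f\in\mathcal A$ pointwise within $\gamma U$.

We call this subset the net. Put $\eta=C_0\Lambda^4(\gamma+\sqrt H\,n^{-1/4})$ for a large absolute constant $C_0$. All constants in this subsection are absolute. The next two statements are proved in Appendix A.

**Lemma 1.** *For any bounded family of numbers $(b_f)$, both $\sup_f(\mathbb Gf+b_f)$ and $\sup_f(\mathbb Gf^\perp+b_f)$ have variance at most $2v^2+\eta$.*

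**Proposition 1.** *Let $p\sim\mathcal N(0,I_r)$ be independent of the sample. One can couple with them a second i.i.d. sample from $P$, with empirical process $\mathbb G'$, such that*
$$\mathbb E\sup_{f\in\mathcal A}\big|\mathbb G'f-\mathbb Gf^\perp-\langle\pi_f,p\rangle\big|\le\eta,\qquad\Lambda\,\mathbb E|\mathbb G'h-p|\le\eta.$$

The coupling runs a variant of the zig-zag process (Bierkens et al., 2019), with the sample playing the role of the velocity. It resamples only $O(\Lambda\sqrt n)$ points on average. For this reason $\gamma$ need not shrink with $n$, which will allow unbounded width.

**From a Gaussian component to anti-concentration.** Suppose that subtracting combinations of $r$ fixed functions lowers the expected supremum by $\Delta$. We show that the supremum then fluctuates on a scale of at least $\Delta/\sqrt r$, up to error terms. The last step uses a dilation, in the spirit of Chatterjee (2019).

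**Proposition 2.** *Let $Z=\sup_f\mathbb Gf$. Suppose that there are vectors $u_f$ with $|u_f|\le\Lambda$ and*
$$\mathbb E\sup_f\mathbb G(f-\langle u_f,h\rangle)\le\mathbb EZ-\Delta,\qquad\Delta\ge4\eta.$$
*Then for all $z\in\mathbb R$ and $\varepsilon>0$,*
$$\mathbb P(|Z-z|\le\varepsilon)\le C\Big(\frac{\varepsilon\sqrt r}{\Delta}+\frac{v^2+\eta}{\Delta^2}+\frac\eta\varepsilon\Big).$$

*Proof.* The random function $\psi(y)=\sup_f(\mathbb Gf^\perp+\langle\pi_f,y\rangle)$ is convex and independent of $p$. By Proposition 1, $\psi(p)$ is within $\eta$ in $L^1$ of a copy of $Z$. Jensen's inequality in $p$, followed by Proposition 1, gives
$$\mathbb E\psi(0)\le\mathbb E\sup_f\big(\mathbb Gf^\perp+\langle\pi_f-u_f,p\rangle\big)\le\mathbb EZ-\Delta+2\eta.$$
Hence $\mathbb E[\psi(p)-\psi(0)]\ge\Delta/4$. Since $|\pi_f|\le v$, Lemma 1 and the Gaussian Poincaré inequality bound the variances of $\psi(0)$ and $\psi(p)$ by $3v^2+\eta$. So $\psi(p)-\psi(0)\ge\Delta/8$ except with probability $C(v^2+\eta)/\Delta^2$.

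Condition on $\psi$ and on $\omega=p/|p|$. Suppose that $\rho_1<\rho_2$ both satisfy $\psi(\rho\omega)-\psi(0)\ge\Delta/8$ and $|\psi(\rho\omega)-z|\le2\varepsilon$. By convexity,
$$4\varepsilon\ge\psi(\rho_2\omega)-\psi(\rho_1\omega)\ge(\rho_2/\rho_1-1)\Delta/8.$$
The logarithms of such radii therefore lie in an interval of length $32\varepsilon/\Delta$. By Stirling's formula, $\log|p|$ has density at most $\sqrt r$. This gives the first term. The last term is Markov's inequality for the coupling error. ∎

### 3.2 Fluctuations for ReLU discriminators

Fix a $K$-regular $\mu$ with covariance $\Sigma$, and let $n$ be large. The lemmas of this subsection are proved in Appendix A.

**Lemma 2.** *Every $f\in\mathcal F_L$ is 1-Lipschitz and satisfies $|f(x)|\le|\tilde x|$. For any random vector $X$ and $q\ge1$, it also satisfies $\|f(X)-f(0)\|_{L^q}\le\sup_{|\theta|=1}\|\langle\theta,X\rangle\|_{L^q}$. For any points $x_i$,*
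$$\mathbb E\sup_{f\in\mathcal F_L}\Big|\sum_i\xi_if(x_i)\Big|\le2^L\Big(\sum_i|\tilde x_i|^2\Big)^{1/2}.\tag{2}$$
*For $0<\gamma\le1$, a subset of log-cardinality at most $(2d/\gamma)^C$ approximates $\mathcal F_L$ pointwise within $\gamma|\tilde x|$.*

**The two-sample process.** We apply Section 3.1 to $W=(X,X')\sim\mu\otimes\mu$, identifying $f$ with $f(x')-f(x)$. Thus $\mathbb Gf=\sqrt n(\mu_n'-\mu_n)f$. We take $h=(2\Sigma)^{-1/2}(x'-x)$ and $r=d$, and write $R(\mathcal A)=\mathbb E\sup_{f\in\mathcal A}\mathbb Gf$.

Call a class *tame* if it lies in $Cd^3\mathcal F_L$ and its members are 1-Lipschitz with $\|f(X)-f(0)\|_{L^2}\le K$. For tame classes, Lemma 2 lets us take $U=K(|\tilde x|+|\tilde x'|)$, $\Lambda=C\sqrt d$, $\gamma=(2d)^{-4}$ and $H=(2d)^C$. Since $n$ is large,
$$v\le C,\qquad\eta\le Cd^{-2},\qquad\operatorname{Var}\Big(\sup_{f\in\mathcal A}\mathbb Gf\Big)\le C.\tag{3}$$
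The next lemma reduces $\mathcal F_\circ$ to the tame class $\mathcal F_\circ^{d^3}$.

**Lemma 3.** *Let $[b]$ be the point of $[-B,B]$ closest to $b$. Then $\sup_{\theta,b}|\mathbb G(\phi_{\theta,b}-\phi_{\theta,[b]})|$ has $L^2$ norm at most $Cd/B$.*

**The share of the linear part.** Put $a=(2\mathbb E|X|^2)^{1/2}$, which has order $\sqrt d$. In the identity $\sigma(t)=t/2+|t|/2$, the nonlinear term has complexity at most about $a/2$ by contraction. We show that a ReLU unit does better by a constant factor, and that this gap survives at every depth.

**Lemma 4.**

1. *We have $(\frac12+c)a-C\le R(\Phi_2)\le a+C$ and $R(\mathcal F_L)\le R(\Phi_2)+C$.*
2. *Let $\mathcal F=\mathcal F_\circ^{d^3}$ or $\Phi_2\subseteq\mathcal F\subseteq\mathcal F_L$. Then $R(\pm\mathcal F)\le C\sqrt d$, and there are vectors $\theta_f$ with $|\theta_f|\le1$ such that*
$$R\big(\{f-\langle\theta_f,\cdot\rangle:f\in\pm\mathcal F\}\big)\le R(\pm\mathcal F)-c\sqrt d+C.$$

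These estimates give the formal version of Theorem 1.

**Theorem 4.** *Let $\mathcal F$ be admissible, $\mu$ be $K$-regular and $n\ge(2d)^C$. Then $Z=\sqrt n\,T(\mu,\mu)$ satisfies $c\sqrt d\le\mathbb EZ\le C\sqrt d$ and $c\le\operatorname{Var}Z\le C$. For every $\varepsilon>0$,*
$$\sup_z\mathbb P(|Z-z|\le\varepsilon)\le C(\varepsilon+1/d).\tag{4}$$

*Proof.* It suffices to treat $\varepsilon\ge1/d$. Replacing $\mathcal F_\circ$ by $\mathcal F_\circ^{d^3}$ changes $Z$ by at most $Cd^{-2}$ in $L^2$, so we may work with a tame class. The upper bounds on the mean and variance follow from Lemma 4 and (3).

For $d$ above a constant $d_0$, Lemma 4 lets us apply Proposition 2 with $u_f=(2\Sigma)^{1/2}\theta_f$ and $\Delta=c\sqrt d$. This proves (4), and also $\mathbb EZ\ge\Delta$. Taking $z=\mathbb EZ$ and $\varepsilon$ a small constant gives $\operatorname{Var}Z\ge c$, after enlarging $d_0$.

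For $d\le d_0$, (4) is trivial and $\mathbb EZ\le C$. Since $x_1=\sigma(x_1)-\sigma(-x_1)$, we have $Z\ge|\mathbb Gx_1|/2$. The Berry–Esseen theorem then gives $\mathbb P(Z\ge C+1)\ge c$ for large $n$, which implies both lower bounds. ∎

## 4 The detection threshold

In this section $\delta=d_{\mathcal F_\circ}(\mu,\nu)$ if $\mathcal F=\mathcal F_\circ$, and $\delta=d_{\mathcal F_L}(\mu,\nu)$ otherwise. The lemmas and propositions are proved in Appendix B.

### 4.1 Upper bound on the advantage

Anti-concentration alone does not bound the advantage. Replacing $\mu$ by $\nu$ changes the law of the noise as well as the signal, and the two distributions may be mutually singular. We first show that a small IPM controls the covariance of the noise.

**Lemma 5.** *Let $\mu,\nu$ be $K$-regular with $\delta\le1$. Let $f,f'$ both belong to $\pm\Phi_L$ or, when $\mathcal F=\mathcal F_\circ$, to $\pm\mathcal F_\circ$. Then*
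$$|\operatorname{Cov}_\mu(f,f')-\operatorname{Cov}_\nu(f,f')|\le C\delta^{1/18}.$$

A Lindeberg argument and Theorem 4 now give the following bound.

**Proposition 3.** *Let $\mu,\nu$ be $K$-regular. Then $\mathrm{Adv}_n(\mu,\nu)\le C(\sqrt n\,\delta+1/d)$ in each of these cases:*

1. *$\mathcal F\in\{\mathcal F_2,\mathcal F_\circ\}$ and $n\ge(2d)^C$;*
2. *$\mathcal F=\mathcal F_{L,m}$ and $n\ge(2dm)^C$;*
3. *$\mathcal F=\mathcal F_L$, $n\ge(2d)^C$ and $\mathrm{TV}(\mu,\nu)\le d^{-10}$.*

*In the first two cases, (4) also holds with $\sqrt{2n}\,d_{\mathcal F}(\mu,\mu_n)$ in place of $Z$.*

### 4.2 Lower bound on the advantage

**The alternative.** A signal below the noise is visible if it raises the score of whichever unit best fits the noise. Rare, large, isotropic outliers have this effect. For $1\le t\le\sqrt d$, put
$$\nu=(1-\rho)\mu+\rho\,\mathcal N(0,s^2I),\qquad s=Kd^4,\qquad\rho=\frac t{s\sqrt n}.$$

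**Proposition 4.** *Let $\mathcal F$ be admissible, $\mu$ be $K$-regular and $n$ be large. Then $\nu$ is $2K$-regular, $\mathrm{TV}(\mu,\nu)\le d^{-10}$, $\delta\le2t/\sqrt n$, and $\mathrm{Adv}_n(\mu,\nu)\ge1-C/t^2$.*

Propositions 3 and 4 together give the formal version of Theorem 2.

**Theorem 5.** *Let $\mathcal F=\mathcal F_{L,m}$, or let $\mathcal F\in\{\mathcal F_2,\mathcal F_\circ\}$ and $m=1$. Let $\mu$ be $K$-regular and $n\ge(2dm)^C$. Every $2K$-regular $\nu$ satisfies*
$$\mathrm{Adv}_n(\mu,\nu)\le C(\sqrt n\,\delta+1/d).$$
*For each $1\le t\le\sqrt d$, some $2K$-regular $\nu$ with $\delta\le2t/\sqrt n$ satisfies $\mathrm{Adv}_n(\mu,\nu)\ge1-C/t^2$.*

## 5 Discrimination from few samples despite a negligible IPM

**The pair $(\mu_d,\nu_d)$.** Let $d$ exceed an absolute constant, and put $k=\lceil d^{1/8}\rceil$ and $\tau=d^{-2/5}$. We use a classical moment-matching construction based on Chebyshev polynomials; compare Wu and Yang (2019). The lemma and proposition below are proved in Appendix C.

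**Lemma 6.** *There are probability measures $\alpha,\beta$ on $[1,2]$, finitely supported and with the same first $k$ moments, such that $\alpha(\{1\})\ge1-Ck^2\tau$ and $\beta([1+\tau,2])=1$.*

Let $\mu_d$ and $\nu_d$ be the laws of $\sqrt V\,G$, where $G\sim\mathcal N(0,I_d)$ is independent of $V\sim\alpha$ or $V\sim\beta$, respectively. Both are 2-regular.

**Population and empirical IPMs.** The population IPM sees only analytic functions of $V$. A small sample is nearly orthogonal, so a unit can fit each point separately and thereby measure its norm.

**Proposition 5.** *We have $d_{\mathcal F_\circ}(\mu_d,\nu_d)\le2^{-k}$. Moreover, take two independent samples of size $n\le d^{1/8}$, each from $\mu_d$ or $\nu_d$, and let $A,A'$ be their average values of $V$. With probability at least $1-2e^{-(\log d)^2/2}$, their empirical IPMs for $\mathcal F_\circ$ and $\mathcal F_2$ are, respectively,*
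$$\sqrt{\frac{d(A+A')}n}+O(\log d)\qquad\text{and}\qquad\sqrt{\frac{d\max(A,A')}n}+O(\log d).\tag{5}$$
*On the same event, (5) holds for every split of the pooled sample into halves.*

We can now prove the formal version of Theorem 3.

**Theorem 6.** *For $\mathcal F\in\{\mathcal F_2,\mathcal F_\circ\}$, we have $d_{\mathcal F}(\mu_d,\nu_d)\le2^{-d^{1/8}}$ and*
$$\begin{aligned}\mathrm{Adv}_n(\mu_d,\nu_d)&\ge1-Cd^{-1/40}&&\text{for }1\le n\le d^{1/8},\\ \mathrm{Adv}_n(\mu_d,\nu_d)&\le C/d&&\text{for }d^C\le n\le2^{d^{1/8}}.\end{aligned}$$

*Proof.* The IPM bound is part of Proposition 5. Let $n\le d^{1/8}$. If both samples come from $\mu_d$, then $A=A'=1$ except with probability $Cnk^2\tau\le Cd^{-1/40}$. If the second comes from $\nu_d$, then $A\ge1$ and $A'\ge1+\tau$. The leading term in (5) then increases by at least $c\tau\sqrt{d/n}\ge cd^{3/80}$, which dominates $\log d$. This proves the first bound on the advantage. The second follows from Theorem 5. ∎

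## 6 Discussion

**Do two-layer discriminators fail on samples from the parity pair?** They do for all $d^C\le n\le1.6^d$. For $d\ge3$, the two measures in Section 3 of Domingo-Enrich (2021) have covariance at least the identity. Each is dominated by twice a centered product measure with bounded fourth moments, so both are $K$-regular for an absolute $K$. By Theorem 4 of that paper, their two-layer IPM is $O(d^2\,0.77^d)$. Our Theorem 5 therefore gives advantage $O(1/d)$ in this range.

**Does Theorem 6 require a threshold tuned to the pair?** For $\mathcal F_2$ and $n\le d^{1/16}$, the permutation test suffices. With probability $1-o(1)$, all points from $\mu_d$ have $V=1$. Any split other than the true one and its swap then lowers $\max(A,A')$ by at least $\tau/n$. This lowers the leading term in (5) by at least $cd^{1/160}$, so the permutation p-value is $2/\binom{2n}n$. As $d\to\infty$, four points from each distribution are enough to reject at level $5\%$.

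**What is not covered?** Theorem 4 and Proposition 4 hold at every width. At depth three or more and unbounded width, however, we bound the advantage only for pairs that are close in total variation, and we prove (4) only for the two-sample statistic. We have not optimized the exponents, so the sample size at which the behavior in Theorem 6 changes remains undetermined.

## A Proofs of Section 3

**Proof of Lemma 1.** Let $g$ denote the centered version of $f$, or of $f^\perp$. Bessel's inequality gives $|\pi_f|\le\|f\|_{L^2(P)}$. Hence $|g|\le3\Lambda U$, $Pg^2\le v^2$, and the net approximates $g$ within $3\gamma\Lambda U$.

By passing to finite subclasses, we may assume that there is a maximizer $\hat g$. Replacing $W_i$ by an independent copy $W_i'$ lowers the supremum by at most $n^{-1/2}(\hat g(W_i)-\hat g(W_i'))$. The Efron–Stein inequality thus bounds the variance by
$$v^2+\mathbb E\sup_g\frac1n\sum_ig(W_i)^2\le2v^2+C\Lambda^4\big(\gamma+\sqrt{H/n}\big),$$
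where we applied (1) to the squares of the net functions. ∎

**Proof of Proposition 1.** *The process.* Write $S(\mathbf w)=n^{-1/2}\sum_ih(w_i)$. We start a Markov process $(\mathbf W_t,p_t)$ from the given sample and $p_0=p$. The vector $p_t$ moves according to $\dot p_t=-S(\mathbf W_t)$. Each sample point, currently at $w$, jumps to $y$ at rate
$$n^{-1/2}\langle p_t,h(y)-h(w)\rangle_+\,P(dy).$$

*Stationarity.* Let $\lambda(\mathbf w,p)$ be the total jump rate. Since $Ph=0$,
$$\lambda(\mathbf W_s,p_s)-\lambda(\mathbf W_s,-p_s)=-\langle p_s,S(\mathbf W_s)\rangle=\frac d{ds}\frac{|p_s|^2}2.\tag{6}$$
A path on $[0,t]$ with $J$ jumps $w_j\to y_j$ at times $t_j$ has density
$$(2\pi)^{-r/2}\exp\Big(-\frac{|p_0|^2}2-\int_0^t\lambda(\mathbf W_s,p_s)\,ds\Big)\prod_{j\le J}n^{-1/2}\langle p_{t_j},h(y_j)-h(w_j)\rangle_+.$$
The reference measure is Lebesgue measure for $p_0$ and the times, counting measure for the jumping indices, and $P^{\otimes(n+J)}$ for the points visited.

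Consider the reversal $s\mapsto(\mathbf W_{t-s},-p_{t-s})$. It solves the same differential equation. It preserves the reference measure, because it permutes the points, reflects the times, and reflects and translates $p_0$. It preserves each factor of the product and, by (6), the exponential.

Hence the law of $(\mathbf W_t,p_t)$, restricted to paths with finitely many jumps, is dominated by $P^{\otimes n}\otimes\mathcal N(0,I)$. The expected number of jumps by time $t$ is then at most $t\,\mathbb E\lambda(\mathbf W_0,p_0)<\infty$. So there is no explosion, and the process is stationary. In particular, for $F\ge0$ and independent $W,Y\sim P$,
$$\mathbb E\sum_{t_j\le t}F(w_j,y_j)\le t\sqrt n\;\mathbb E\big[F(W,Y)(U(W)+U(Y))\big].\tag{7}$$

*The drift.* Define
$$\Gamma_pf(w)=\int(f(y)-f(w))\langle p,h(y)-h(w)\rangle_+\,P(dy).$$
Exchanging $w$ and $y$ shows that $P\Gamma_pf=\langle\pi_f,p\rangle$. Let $\mathbb G_t$ be the empirical process of $\mathbf W_t$, and let $q_t=\int_0^tp_s\,ds$. Compensating the jumps gives
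$$\mathbb G_tf=\mathbb G_0f+\langle\pi_f,q_t\rangle+\mathcal E_t(f),\qquad\mathcal E_t(f)=M_t(f)+n^{-1/2}\int_0^t\mathbb G_s(\Gamma_{p_s}f)\,ds,\tag{8}$$
where $M(f)$ is a martingale with jumps $n^{-1/2}(f(y_j)-f(w_j))$.

Let $t\le\pi/2$. Taking maxima over the net, (1) and (7) give $\mathbb E\max_f|M_t(f)|^2\le CH\Lambda^3n^{-1/2}$. By stationarity, $p_s$ is independent of $\mathbf W_s$. Also $\mathbb E\max_f|\Gamma_pf(W)|^2\le16\Lambda^4$. So (1), applied conditionally on $p_s$, gives $\mathbb E\max_f|\mathbb G_s(\Gamma_{p_s}f)|^2\le CH\Lambda^4$.

If $|f-f'|\le\gamma U$, the first identity in (8) gives
$$|\mathcal E_t(f-f')|\le\gamma\Big(n^{-1/2}\sum_{t_j\le t}(U(w_j)+U(y_j))+\Lambda|q_t|\Big).$$
The right side has mean at most $C\gamma\Lambda^2$, by (7) and $r\le\Lambda^2$. Altogether,
$$\mathbb E\sup_{f\in\mathcal A}|\mathcal E_t(f)|\le C\Lambda^2\big(\gamma+\sqrt H\,n^{-1/4}\big).$$
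The same second-moment estimates in the Euclidean norm give $\mathbb E|\mathcal E_t(h)|\le C\Lambda^2n^{-1/4}$.

*A quarter period.* Applying (8) to $h$ yields $\ddot q_t=-\mathbb G_0h-q_t-\mathcal E_t(h)$, with $q_0=0$ and $\dot q_0=p$. Therefore
$$q_{\pi/2}=p-\mathbb G_0h-\int_0^{\pi/2}\cos(s)\,\mathcal E_s(h)\,ds.$$
Set $\mathbb G'=\mathbb G_{\pi/2}$. Substituting this identity into (8), for $f$ and for $h$, and using $|\pi_f|\le\Lambda$ proves both claims. ∎

**Proof of Lemma 2.** The first three properties hold for $\mathcal F_1$. They are preserved by $\sigma$, by sign changes and by convex combinations. Inequality (2) holds for $\mathcal F_1$ with constant one. By contraction, each layer multiplies the constant by at most 2.

For the net we use Maurey's sampling argument. View the networks as positively homogeneous 1-Lipschitz functions of $\tilde x\in\mathbb R^{d+1}$. Let $H_l(\gamma)$ be the log-covering number of $\mathcal F_l$ in the uniform norm on the unit sphere, so that $H_1(\gamma)\le(d+1)\log(3/\gamma)$.

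Sample $N=\lceil Cd/\gamma^3\rceil$ terms from the convex combination defining $f\in\mathcal F_{l+1}$. By Hoeffding's inequality and a union bound over a $\gamma/4$-net of the sphere, their average is within $\gamma$ of $f$ with positive probability. Thus $H_{l+1}(2\gamma)\le N(H_l(\gamma)+\log2)$, and the claim follows by induction. ∎

**Proof of Lemma 3.** Since $\sigma(t)=t+\sigma(-t)$, each nonzero $\phi_{\theta,b}-\phi_{\theta,[b]}$ is a constant plus a difference of two units with biases at most $-B$. Units with bias in $[-2s,-s]$ vanish on $\{|x|\le s\}$. By symmetrization and contraction, the supremum of $|\mathbb G\phi|$ over these units has $L^2$ norm at most
$$C\big(\mathbb E[(|X|^2+s^2)\mathbf 1_{|X|>s}]\big)^{1/2}\le Cd/s.$$
Sum over $s=B,2B,4B,\dots$ ∎

**Proof of Lemma 4.** *Two comparisons.* All classes below are tame. The variance bound in (3) gives
$$R(\mathcal A_1\cup\dots\cup\mathcal A_j)\le\max_iR(\mathcal A_i)+Cj.\tag{9}$$
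Since $\mathbb G$ is symmetric in law, this implies $R(\operatorname{conv}(\pm\mathcal A))\le R(\mathcal A)+C$.

Next let $R^*(\mathcal A)=n^{-1/2}\mathbb E\sup_f\sum_{i\le2n}\xi_if(X_i)$. Conditionally on having $J$ positive signs, this process has the law of $\sum_{i\le J}f(X_i)-\sum_{i>J}f(X_i)$. That differs from a copy of $\sqrt n\,\mathbb Gf$ by twice a sum over $|J-n|$ points. Using $\mathbb E|J-n|\le\sqrt n$, symmetrization and (2), we obtain
$$|R(\mathcal A)-R^*(\mathcal A)|\le2\sup_{f\in\mathcal A}|\mu f|+Cd^{7/2}n^{-1/4}.\tag{10}$$
The last term is at most one for large $n$. Contraction now gives, for $\varphi\in\{\sigma,|\cdot|\}$ and $l<L$,
$$R(\varphi\circ\mathcal F_l)\le R(\mathcal F_l)+C.\tag{11}$$
Since $R(\mathcal F_1)\le a$, it follows that $R(\Phi_2)\le a+C$ and $R(\mathcal F_L)\le R(\Phi_2)+C$. Peeling layers at an additive cost in this way goes back to Golowich et al. (2018).

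*A single unit beats $a/2$.* Put $N=2n$, $D=\mathbb E|X|^2$ and $S=\sum_{i\le N}\xi_iX_i$. Let $b=\kappa\sqrt{ND}$, where $\kappa\in(0,1)$ is a constant chosen below. If $Y=\sup_{\phi\in\Phi_2}\sum_i\xi_i\phi(X_i)$, homogeneity gives
$$\sum_i\xi_i\,\sigma(\langle S,X_i\rangle+b)\le Y\sqrt{|S|^2+b^2}.\tag{12}$$
Let $Q_i=\langle S-\xi_iX_i,X_i\rangle+u|X_i|^2$, with $u$ independent and uniform on $[-1,1]$. Given $X_i$, this variable is symmetric. Averaging over $\xi_i$ shows that the $i$-th term of (12) has conditional mean
$$|X_i|^2\,\mathbb P(Q_i>-b\mid X_i)=\tfrac12|X_i|^2\big(1+\mathbb P(|Q_i|<b\mid X_i)\big).$$

Since $\mathbb E|X|^4\le K^8D^2$, the event $\{0<|X_i|^2\le2K^8D\}$ carries at least half of $\mathbb E|X_i|^2$. On this event, $|X_i|^2\le b/2$ for large $n$, and $\langle S-\xi_iX_i,X_i\rangle$ has conditional standard deviation at most $C\sqrt{ND}$. By regularity, its Berry–Esseen error is at most $C/\sqrt N$. Hence on this event $\mathbb P(|Q_i|<b\mid X_i)\ge c_1\kappa$ for large $n$, where $c_1$ depends only on $K$.

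Taking expectations in (12) and using Cauchy–Schwarz,
$$\|Y\|_{L^2}\ge\sqrt{ND}\;\frac{1/2+c_1\kappa/4}{\sqrt{1+\kappa^2}}\ge(\tfrac12+c)\sqrt{ND}$$
for a small enough $\kappa$. Lemma 1, applied to $W=(\xi,X)$ and the functions $\xi\phi(X)$, gives $\operatorname{Var}Y\le Cn$. With (10), we obtain $R(\Phi_2)\ge(\frac12+c)a-C$. This proves part 1.

*Part 2 for path-norm balls.* Write $|\mathcal F_l|=\{|g|:g\in\mathcal F_l\}$, and define
$$\mathcal N_1=\{0\},\qquad\mathcal N_{l+1}=\operatorname{conv}\big(\pm\tfrac12(|\mathcal F_l|+\mathcal N_l)\big).$$
By induction, $\mathcal N_l\subseteq2\mathcal F_l$ is tame. Since $\sigma(g)=(g+|g|)/2$, we also have $\mathcal F_l\subseteq\mathcal F_1+\mathcal N_l$. By (9), (11) and part 1,
$$R(\mathcal N_2)\le a/2+C\le R(\Phi_2)-ca+C,$$
$$R(\mathcal N_{l+1})\le\tfrac12R(\Phi_2)+\tfrac12R(\mathcal N_l)+C\qquad(l\ge2).$$
Thus $R(\mathcal N_L)\le R(\Phi_2)-2^{2-L}ca+C$. Let $\theta_f$ be the slope of the $\mathcal F_1$-component in a decomposition of $f$. The claim follows from $R(\Phi_2)\le R(\pm\mathcal F)\le a+C$.

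*Part 2 for free biases.* We may assume that $d$ is large, since otherwise $\theta_f=0$ works and (2) bounds $R(\pm\mathcal F)$. Subtracting $\pm\langle\theta,\cdot\rangle/2$ from $\pm\phi_{\theta,b}$ leaves $\pm\frac12|\langle\theta,\cdot\rangle+b|$, up to a constant.

Fix an integer $j$. By Lemma 3, restricting to $|b|\le j\sqrt d$ costs at most $C\sqrt d/j$. Split this range into $j^2$ intervals of half-length $\sqrt d/j$. On the interval centered at $b_0$, apply (10) and contraction with $\varphi(t)=|t+b_0|-|b_0|$. By (9), the class of remainders has complexity at most
$$a/2+C\sqrt d/j+Cj^2.$$
In particular $R(\pm\mathcal F)\le C\sqrt d$. On the other hand, letting $b\to\infty$ and using Lemma 3 and (3),
$$R(\pm\mathcal F)\ge\mathbb E|\mathbb Gx|-C\ge\sqrt{2\operatorname{tr}\Sigma}-C\ge a-C.$$
Choosing $j$ to be a large constant finishes the proof. ∎

## B Proofs of Section 4

**Proof of Lemma 5.** After subtracting constants, $f=\varphi\circ g$ and $f'=\varphi'\circ g'$, where $g,g'\in\mathcal F_{L-1}$ and $\varphi,\varphi'$ are 1-Lipschitz functions vanishing at zero. The means of $f,f'$ are bounded by $C$ and change by at most $\delta$ between $\mu$ and $\nu$. So it suffices to bound $(\mu-\nu)(ff')$.

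For $u\in\mathcal F_{L-1}$ and $b>0$, we have $\sigma(u-b)\in(1+b)\mathcal F_L$. Together with the fourth moments, this gives
$$|(\mu-\nu)\sigma(u-b)|\le\min\{(1+b)\delta,\ Cb^{-3}\}.$$
The right side has integral at most $C\sqrt\delta$. Also $|(\mu-\nu)u|\le2\delta$. We use Taylor's formula
$$e^{isu}=1+isu-s^2\int_0^\infty\big(e^{isb}\sigma(u-b)+e^{-isb}\sigma(-u-b)\big)\,db.$$
Since $\mathcal F_{L-1}$ is convex and symmetric, the characteristic functions of $(g,g')$ under $\mu$ and $\nu$ differ at $\omega\in\mathbb R^2$ by at most $C(1+|\omega|^2)\sqrt\delta$.

For $\ell\ge1$, multiply $\varphi(y_1)\varphi'(y_2)$ by a radial cutoff that decreases linearly from one to zero on $\ell\le|y|\le2\ell$. Each expectation changes by at most $C\ell^{-2}$. The resulting function is $C\ell$-Lipschitz and has $L^1(\mathbb R^2)$ norm at most $C\ell^4$. Convolving it with $\mathcal N(0,\ell^{-6}I)$ costs another $C\ell^{-2}$. Fourier inversion gives
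$$|(\mu-\nu)(ff')|\le C\ell^{-2}+C\ell^4\sqrt\delta\int(1+|\omega|^2)e^{-|\omega|^2/(2\ell^6)}\,d\omega\le C\big(\ell^{-2}+\ell^{16}\sqrt\delta\big).$$
Take $\ell=\delta^{-1/36}$. ∎

The next lemma is the standard soft-maximum form of Lindeberg's method (Chatterjee, 2005; Chernozhukov et al., 2014).

**Lemma 7.** *Let $\zeta,\zeta'$ be centered vectors with at most $e^H$ coordinates, where $H\ge1$. Suppose that their covariances differ entrywise by at most $\delta_2$, and that $\mathbb E\|\zeta\|_\infty^3+\mathbb E\|\zeta'\|_\infty^3\le m_3$. Let $M,M'$ be the largest coordinates of $n^{-1/2}\sum_{i\le n}\zeta_i$ and $n^{-1/2}\sum_{i\le n}\zeta_i'$, for i.i.d. copies. Then for all $z$ and $\varepsilon>0$,*
$$\mathbb P(M>z+2\varepsilon)\le\mathbb P(M'>z)+C\Big(\frac{H\delta_2}{\varepsilon^2}+\frac{H^2m_3}{\varepsilon^3\sqrt n}\Big).$$

*Proof.* The function $(\varepsilon/H)\log\sum_je^{Hy_j/\varepsilon}$ lies between $\max_jy_j$ and $\max_jy_j+\varepsilon$. Compose it with a smooth step that rises from zero to one on $[z+\varepsilon,z+2\varepsilon]$. At every point, the absolute values of the second partial derivatives of the composition sum to at most $CH/\varepsilon^2$. Those of the third derivatives sum to at most $CH^2/\varepsilon^3$. Replace the summands one at a time and apply Taylor's formula. The first-order terms vanish, and the other terms add up to the stated error. ∎

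**Proof of Proposition 3.** We may assume $\delta\le n^{-1/2}$.

*Cases 1 and 2.* Put $m=1$ in case 1. The IPM is a supremum over the functions $\pm\sigma\circ g$ with $g\in\mathcal F_{L-1,m}$, or over $\pm(\phi_{\theta,b}-\sigma(b))$. These are bounded by $|\tilde x|$. In the second family, restricting $b$ to $[-n,n]$ causes a pointwise error of at most $2|x|^2/n$. Discretizing the parameters therefore gives a subset of log-cardinality $H\le Cdm^L\log n$ with pointwise error $C|\tilde x|^2/n$.

For independent $X,X'\sim\mu$ and $Y\sim\nu$, and $f$ in this subset, put
$$\zeta_f=f(Y)-\nu f-f(X)+\mu f,\qquad\zeta'_f=f(X')-f(X).$$
Up to errors of mean at most $Cd/\sqrt n$, we have $|\sqrt n\,T(\mu,\nu)-M|\le\sqrt n\,\delta$ and $\sqrt n\,T(\mu,\mu)=M'$. These errors exceed $1/d$ with probability at most $C/d$.

By Lemma 5, Lemma 7 applies in both directions with $\delta_2\le Cn^{-1/36}$ and $m_3\le Cd^{3/2}$. For $\varepsilon=1/d$ and $n\ge(2dm)^C$, its error is at most $C/d$. Hence the distribution functions of $\sqrt n\,T(\mu,\nu)$ and $Z$ agree within $C/d$, after a shift of the argument by at most $\sqrt n\,\delta+C/d$. Inequality (4) bounds the effect of this shift.

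For the one-sample claim, use $\zeta_f=\sqrt2(f(X)-\mu f)$, for which $\delta_2=0$. The same argument shows that the distribution functions of $\sqrt{2n}\,d_{\mathcal F}(\mu,\mu_n)$ and $Z$ differ by at most $C/d$.

*Case 3.* Couple $Y_i\sim\nu$ and $X_i'\sim\mu$ so that $\mathbb P(Y_i\ne X_i')\le d^{-10}$. Apply symmetrization, and then (2) on the indices where the two differ. This gives
$$\sqrt n\,\mathbb E\sup_f|(\nu_n-\nu-\mu_n'+\mu)f|\le C\big(\mathbb E[(|\tilde X'|^2+|\tilde Y|^2)\mathbf 1_{Y\ne X'}]\big)^{1/2}\le Cd^{-2}.$$
So $|\sqrt n\,T(\mu,\nu)-Z|\le\sqrt n\,\delta+1/d$ except with probability $C/d$. Apply (4). ∎

**Proof of Proposition 4.** For large $n$ we have $\rho\le\min(1/2,d^{-10})$ and $\rho s^4\le1$. This gives the regularity and the total variation bound. Lemma 2, or the Lipschitz property of $\sigma$ in the case of $\mathcal F_\circ$, gives $\delta\le\rho(s+K)\le2t/\sqrt n$.

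Generate the sample from $\nu$ by replacing $X_i'$ with $sG_i$ whenever $\chi_i=1$. Here the $G_i$ are standard Gaussian vectors and the $\chi_i$ are Bernoulli$(\rho)$, all independent. Let $\hat\phi=\sigma(\langle\hat\theta,\cdot\rangle+\hat b)$ maximize the uncontaminated process $\mathbb G$ over $\Phi_2$, or over $\mathcal F_\circ^{d^3}$ if $\mathcal F=\mathcal F_\circ$. By Lemmas 3 and 4, (3) and (9), $\mathbb G\hat\phi$ has mean at least $\mathbb EZ-C$ and variance at most $C$.

We claim that $|\hat\theta|\ge1/4$ except with probability $C/d$. This is automatic for $\mathcal F_\circ$. The units of $\Phi_2$ with $|\theta|\le1/4$ have complexity at most $a/4+C$, by (10) and contraction. Since $R(\Phi_2)\ge a/2-C$, the claim follows from (3) and Chebyshev's inequality.

Evaluating the contaminated samples at $\hat\phi$ gives
$$\sqrt n\,T(\mu,\nu)\ge\mathbb G\hat\phi+\frac s{\sqrt n}\sum_i\chi_i\,\sigma(\langle\hat\theta,G_i\rangle)-\frac1{\sqrt n}\sum_i\chi_i(|X_i'|+d^3).$$
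The last term has $L^2$ norm at most $C$. Given the uncontaminated samples, the middle term has variance at most $\rho s^2\le1$. Its conditional mean is $t|\hat\theta|/\sqrt{2\pi}$, which exceeds $t/11$ when $|\hat\theta|\ge1/4$. By Chebyshev's inequality and $t^2\le d$,
$$Z\le\mathbb EZ+t/22<\sqrt n\,T(\mu,\nu)$$
except with probability $C/t^2$. ∎

## C Proofs of Section 5

**Proof of Lemma 6.** Let $v_0,\dots,v_k$ be the extremal points of the Chebyshev polynomial $T_k$, rescaled to $[1+\tau,2]$. Lagrange interpolation gives a signed measure $\lambda$ on these points with $\int q\,d\lambda=q(1)$ for all polynomials $q$ of degree at most $k$. Its total mass is one and its weights alternate in sign. Testing against the rescaled $T_k$ therefore shows that its total variation is
$$T_k\Big(\frac{1+\tau}{1-\tau}\Big)=\cosh\big(2k\operatorname{artanh}\sqrt\tau\big)\le1+Ck^2\tau.$$
So the negative part $\lambda_-$ has mass $w\le Ck^2\tau$. Let $\alpha$ be the sum of $\lambda_-$ and a unit mass at $1$, divided by $1+w$. Let $\beta=\lambda_+/(1+w)$. ∎

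**Proof of Proposition 5.** Let $g$ be a standard Gaussian variable and $\psi_b(v)=\mathbb E\sigma(\sqrt v\,g+b)$. Then $(\mu_d-\nu_d)\phi_{\theta,b}=(\alpha-\beta)\psi_b$, and
$$\psi_b'(v)=\frac{e^{-b^2/(2v)}}{2\sqrt{2\pi v}}.$$
This derivative is analytic and bounded by $1/2$ on the complex disc $|v-3/2|\le1$, uniformly in $b$. By Cauchy's estimates, the degree-$k$ Taylor polynomial at $3/2$ approximates $\psi_b$ on $[1,2]$ within $2^{-k-1}$. Moment matching gives $d_{\mathcal F_\circ}(\mu_d,\nu_d)\le2^{-k}$.

Write the pooled sample as $x_i=\sqrt{V_i}\,G_i$, and let $\mathbf G$ be the $2n\times d$ matrix with rows $G_i$. With the stated probability, all its singular values lie between $s_-$ and $s_+$, where $s_\pm=\sqrt d\pm(\sqrt{2n}+\log d)$ (Davidson and Szarek, 2001, Theorem II.13). The rest of the proof is deterministic and applies to any split. For every index set $I$ and $|\theta|\le1$, Cauchy–Schwarz gives
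$$\sum_{i\in I}|\langle\theta,x_i\rangle|\le s_+\Big(\sum_{i\in I}V_i\Big)^{1/2}.\tag{13}$$

For $\mathcal F_\circ$, subtract $\sigma(b)$ from the unit and apply (13) to all the points. The IPM is then at most $s_+\sqrt{(A+A')/n}$. A large bias makes the unit affine on the sample. So the IPM is at least the distance between the two sample means, which is at least $s_-\sqrt{(A+A')/n}$.

For $\mathcal F_2$, every unit satisfies $0\le\phi(x)\le|\langle\theta,x\rangle|+1$. By (13), the IPM is at most $s_+\sqrt{\max(A,A')/n}+1$. Conversely, the image of the unit ball under $\mathbf G$ contains the ball of radius $s_-$. For either half $I$ we can therefore choose $|\theta|\le1$ with
$$\langle\theta,G_i\rangle=s_-\,\mathbf 1_{i\in I}\Big(\frac{V_i}{\sum_{j\in I}V_j}\Big)^{1/2}.$$
The unit $\sigma(\langle\theta,\cdot\rangle)$ shows that the IPM is at least $s_-\sqrt{\max(A,A')/n}$.

Since $A,A'\le2$, replacing $s_\pm$ by $\sqrt d$ costs $O(\log d)$ in each bound. This proves (5). ∎
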